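\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\renewcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\st}{\mathop{\text{\normalfont s.t.}}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Controllability--Observability Criterion for Exponential Decay of Sensitivity in Dynamic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the results of Shin and Zavala (2021) on local exponential decay of sensitivity (EDS) in smooth, equality-constrained, discrete-time dynamic optimization. Their theorem derives EDS, with constants independent of the horizon, from a uniformly bounded Lagrangian Hessian and uniform second order sufficiency and constraint qualification conditions. We prove it by weighting the difference of two nonlinear solutions and absorbing the error terms. Their criterion derives these hypotheses from uniform controllability and observability, given bounded derivatives, a uniformly surjective initial map, and semidefinite stage Hessians that have no state--control term and are uniformly definite in the control. We prove it by applying one elementary inequality twice. The criterion needs two provisos that its original statement omits: the derivative bounds must include the last stage, and the horizon must exceed the observability window unless the initial state is fixed. Examples show that neither can be dropped.
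\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The object of this note is the dynamic optimization (DO) problem
\begin{subequations}\label{eqn:do}
\begin{align}
\min_{x_{0:N},\,u_{0:N-1}}\;&\sum_{i=0}^{N-1}\ell_i(x_i,u_i;d_i)+\ell_N(x_N;d_N)\\
\st\;&Tx_0=d_{-1}\quad|\quad\lambda_{-1}\\
&x_{i+1}=f_i(x_i,u_i;d_i),\;i\in\bbI_{[0,N-1]}\quad|\quad\lambda_i,
\end{align}
\end{subequations}
with horizon $N\geq1$, states $x_i\in\bbR^{n_x}$, controls $u_i\in\bbR^{n_u}$, and data $d_i$. Each multiplier $\lambda_i$ is shown next to its constraint. The functions $\ell_i$ and $f_i$ are $C^2$ jointly in their arguments. The matrix $T\in\bbR^{n_0\times n_x}$ may fix the initial state ($T=I$, as in model predictive control) or leave it free ($n_0=0$, as in moving horizon estimation). We group the variables by stage as $z_i:=[x_i;u_i]$ and $w_i:=[z_i;\lambda_i]$, with $w_{-1}:=\lambda_{-1}$ and $w_N:=z_N:=x_N$. A symbol without a stage index denotes the whole trajectory, and $P(d)$ denotes problem \eqref{eqn:do}.

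Let $w^\dag(d)$ be a local primal-dual solution of $P(d)$. {\it Exponential decay of sensitivity} (EDS) is the estimate
\begin{align}\label{eqn:eds}
\|w_i^\dag(d)-w_i^\dag(d')\|\leq\sum_{j=-1}^N\Upsilon\rho^{|i-j|}\|d_j-d_j'\|
\end{align}
for all stages $i$ and all $d,d'$ near base data $d^\star$. The constants $\Upsilon>0$ and $\rho\in(0,1)$ must not depend on $N$, although the neighborhood of $d^\star$ may. Such estimates underlie, for instance, the convergence of temporal decomposition methods \citep{na2022schwarz}.

\citet{shin2021controllability} showed that EDS follows from a uniformly bounded Lagrangian Hessian (uBLH), uniform second order sufficiency (uSOSC), and a uniform linear independence constraint qualification (uLICQ). They then derived these conditions from uniform controllability and observability, under boundedness, rank, and definiteness hypotheses on the derivatives. We reprove the first result as Theorem~\ref{thm:eds} and the second as Corollary~\ref{cor:sys}. The corollary carries two provisos absent from the original: the bounds include the mixed derivative of $\ell_N$, and $N$ exceeds the observability window unless $T$ is square. Without either one the statement is false (Section~\ref{sec:ex}).

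Our contribution is the proof, which has two main steps. First, we subtract the nonlinear optimality conditions at $d$ and $d'$ and multiply stage $j$ by $\rho^{|i-j|}$. The weighted differences $v$ and $p$ of the solutions and of the data then satisfy $4\|v\|\leq3\|v\|+\Upsilon\|p\|$, which already contains \eqref{eqn:eds}. Second, a single observability inequality gives uLICQ when applied to the reversed multipliers, and uSOSC when applied to the states. Beyond calculus and linear algebra, we use only the ordinary implicit function theorem and the classical second order sufficiency theorem.

The earlier arguments need more. The original proof partitions the horizon, performs two block eliminations, and imports seven results from \citet{shin2022graph}. That paper differentiates the solution map, expands the inverse of a banded matrix in a series \citep[cf.][]{demko1984decay}, and integrates the resulting bounds. \citet{na2020exponential} assume uSOSC and controllability and use convexification and Riccati recursions. Two recent papers treat boundary perturbations near a steady state. \citet{pal2026asymmetric} use Chebyshev approximation, and \citet{huang2026horizon} use a Green kernel; both then run a contraction in a weighted space, which also yields horizon-independent neighborhoods.

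The closest method is that of \citet{grune2020exponential,grune2021abstract} in continuous time. They bound the solution operator of the linearized optimality system, transfer the bound to exponentially scaled spaces, and reach nonlinear problems through an implicit function theorem with two norms. We take the exponential weight from them; it goes back at least to \citet{combes1973asymptotic}. Because we apply it directly to two nonlinear solutions, we need neither a scaled inverse nor a second fixed-point argument. Our other tools are classical as well. Lemma~\ref{lem:stab} is the saddle-point estimate of \citet{brezzi1974existence}, and observability inequalities for both the state and the adjoint are used in turnpike theory by \citet{porretta2013long}.

{\it Basic Notation:} $\bbI_{[a,b]}$ is the set of integers from $a$ to $b$, and $[a;b]$ is vertical concatenation. Norms are Euclidean or spectral. Matrix inequalities between empty matrices count as true. We write $a\lesssim b$ if $a\leq Cb$, where $C$ depends only on the constants listed in the statement being proved, and in particular not on $N$.

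\section{Main Results}\label{sec:main}

\subsection{Exponential Decay of Sensitivity}

The Lagrangian of $P(d)$ is
\begin{align}\label{eqn:lag}
\cL(w;d)=\sum_{i=-1}^N h_i(w_i;d_i)-\lambda_{-1}^\top Tx_0-\sum_{i=1}^N\lambda_{i-1}^\top x_i,
\end{align}
where $h_{-1}:=\lambda_{-1}^\top d_{-1}$, $h_N:=\ell_N$, and $h_i:=\ell_i+\lambda_i^\top f_i$ otherwise. Stages interact only through the bilinear terms. Hence, with blocks indexed by stages, $\nabla^2_{wd}\cL$ is block diagonal, and $\nabla^2_{ww}\cL$ is block tridiagonal with constant off-diagonal blocks.

We call $w$ {\it stationary} for $P(d)$ if $\nabla_w\cL(w;d)=0$. Fix a stationary point $w^\star$ of $P(d^\star)$. At $(w^\star;d^\star)$, let $M:=\nabla^2_{ww}\cL$ and $H:=\nabla^2_{zz}\cL$, and let $J$ be the Jacobian with respect to $z$ of the constraint functions $Tx_0-d_{-1}$ and $x_{i+1}-f_i$. Up to the order of its entries,
\begin{align}\label{eqn:M}
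Mw=[Hz-J^\top\lambda;\,-Jz].
\end{align}

\begin{defn}[Uniform regularity]
For $L,\gamma,\beta>0$ independent of $N$, we define the following conditions at $(w^\star;d^\star)$:
\begin{align*}
L\text{-uBLH:}\quad&\big\|\,[\nabla^2_{ww}\cL\;\;\nabla^2_{wd}\cL]\,\big\|\leq L,\\
\gamma\text{-uSOSC:}\quad&z^\top Hz\geq\gamma\|z\|^2\ \text{ whenever }Jz=0,\\
\beta\text{-uLICQ:}\quad&JJ^\top\succeq\beta I.
\end{align*}
\end{defn}

\begin{assum}\label{ass:reg}
The point $w^\star$ is stationary for $P(d^\star)$ and satisfies $L$-uBLH, $\gamma$-uSOSC, and $\beta$-uLICQ.
\end{assum}

We begin with two standard consequences.

\begin{lem}\label{lem:stab}
Under Assumption~\ref{ass:reg}, there is $\kappa>0$, depending only on $L,\gamma,\beta$, such that $\|w\|\leq\kappa\|Mw\|$ for all $w$.
\end{lem}
\begin{pf}
Put $b:=\|Mw\|$, and split $z=z'+z''$ with $z'\in\ker J$ and $z''\perp\ker J$. By \eqref{eqn:M}, uLICQ, and uSOSC,
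\begin{align*}
\beta^{1/2}\|z''\|&\leq\|Jz\|\leq b,\\
\gamma\|z'\|^2&\leq z'^\top(Hz-J^\top\lambda-Hz'')\leq\|z'\|(b+L\|z''\|),\\
\beta^{1/2}\|\lambda\|&\leq\|J^\top\lambda\|\leq b+L\|z\|.
\end{align*}
These give, in turn, $\|z''\|\lesssim b$, $\|z'\|\lesssim b$, and $\|\lambda\|\lesssim b$.
\qed\end{pf}

\begin{lem}\label{lem:fun}
Under Assumption~\ref{ass:reg}, there are neighborhoods $\mathbb{D}$ of $d^\star$ and $\mathbb{W}$ of $w^\star$ such that, for each $d\in\mathbb{D}$, $P(d)$ has exactly one stationary point $w^\dag(d)$ in $\mathbb{W}$. It depends continuously on $d$, and its primal part is a strict local minimizer.
\end{lem}
\begin{pf}
By Lemma~\ref{lem:stab}, $M$ is nonsingular, so the implicit function theorem applied to $\nabla_w\cL=0$ gives $w^\dag$. A stationary point is a strict local minimizer if $\nabla^2_{zz}\cL$ is positive definite on the kernel of the constraint Jacobian \citep[Theorem 12.6]{nocedal2006numerical}. This holds for $d$ near $d^\star$. Otherwise, unit vectors violating it along a sequence $d\to d^\star$ would accumulate at a unit vector $z$ with $Jz=0$ and $z^\top Hz\leq0$.
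\qed\end{pf}

\begin{thm}\label{thm:eds}
Under Assumption~\ref{ass:reg}, set
\begin{align*}
\Upsilon:=1+4\kappa L,\qquad\rho:=1-1/\Upsilon.
\end{align*}
These depend only on $L,\gamma,\beta$. The neighborhood $\mathbb{D}$ in Lemma~\ref{lem:fun} can be chosen so that \eqref{eqn:eds} holds for all $d,d'\in\mathbb{D}$ and $i\in\bbI_{[-1,N]}$.
\end{thm}
\begin{pf}
Take a ball around $(w^\star;d^\star)$ on which the matrix $[\nabla^2_{ww}\cL\;\;\nabla^2_{wd}\cL]$ stays within $1/(4\kappa)$ of its base value. Shrink $\mathbb{D}$ until the graph of $w^\dag$ lies in this ball. Let $\Delta w:=w^\dag(d)-w^\dag(d')$ and $\Delta d:=d-d'$.

The gradient $\nabla_w\cL$ vanishes at both $(w^\dag(d);d)$ and $(w^\dag(d');d')$. Integrating its derivative along the segment between these points, and using the structure of \eqref{eqn:lag}, gives
\begin{align}\label{eqn:secant}
(M\Delta w)_j+U_j\Delta w_j+V_j\Delta d_j=0,\quad j\in\bbI_{[-1,N]}.
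\end{align}
Here $U_j$ and $V_j$ are the averages over the segment of the $j$th diagonal blocks of $\nabla^2_{ww}\cL-M$ and $\nabla^2_{wd}\cL$. Thus
\begin{align*}
\|U_j\|\leq\frac1{4\kappa},\qquad\|V_j\|\leq L+\frac1{4\kappa}=\frac{\Upsilon}{4\kappa}.
\end{align*}

Fix $i$, and put $\theta_j:=\rho^{|i-j|}$, $v_j:=\theta_j\Delta w_j$, and $p_j:=\theta_j\Delta d_j$. Multiplying \eqref{eqn:secant} by $\theta_j$ gives
\begin{align*}
(Mv)_j=\sum_{k=j\pm1}\Big(1-\frac{\theta_j}{\theta_k}\Big)M_{jk}v_k-U_jv_j-V_jp_j,
\end{align*}
where terms outside the horizon are zero. In the sum, $\|M_{jk}\|\leq L$ and $|1-\theta_j/\theta_k|\leq1/\rho-1=1/(4\kappa L)$. Therefore
\begin{align*}
4\kappa\|(Mv)_j\|\leq\|v_{j-1}\|+\|v_j\|+\|v_{j+1}\|+\Upsilon\|p_j\|.
\end{align*}
Take the Euclidean norm over $j$ and apply Lemma~\ref{lem:stab}:
\begin{align*}
4\|v\|\leq4\kappa\|Mv\|\leq3\|v\|+\Upsilon\|p\|.
\end{align*}
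Hence $\|\Delta w_i\|=\|v_i\|\leq\|v\|\leq\Upsilon\|p\|\leq\Upsilon\sum_j\|p_j\|$, which is \eqref{eqn:eds}.
\qed\end{pf}

\subsection{Regularity from System-Theoretic Properties}

The system matrices are the following derivatives at $(w^\star;d^\star)$, for $i\in\bbI_{[0,N-1]}$:
\begin{align*}
A_i&:=\nabla_{x_i}f_i,&B_i&:=\nabla_{u_i}f_i,&G_i&:=\nabla_{d_i}f_i,\\
Q_i&:=\nabla^2_{x_ix_i}h_i,&S_i&:=\nabla^2_{x_iu_i}h_i,&R_i&:=\nabla^2_{u_iu_i}h_i,\\
E_i&:=\nabla^2_{x_id_i}h_i,&F_i&:=\nabla^2_{u_id_i}h_i.
\end{align*}
The same formulas define $Q_N$ and $E_N$.

\begin{defn}\label{def:co}
Let $m\geq0$ be an integer and $\alpha>0$, both independent of $N$. For matrix sequences $A_i,B_i,C_i$ indexed by $\bbI_{[0,N-1]}$, set
\begin{align*}
\mathcal{C}_{i:j}&:=[A_j\cdots A_{i+1}B_i\;\;\cdots\;\;A_jB_{j-1}\;\;B_j],\\
\mathcal{O}_{i:j}&:=[C_jA_{j-1}\cdots A_i;\,\cdots;\,C_{i+1}A_i;\,C_i].
\end{align*}
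The pair $(\{A_i\},\{B_i\})$ is {\it $(m,\alpha)$-uniformly controllable} if $\mathcal{C}_{i:j}\mathcal{C}_{i:j}^\top\succeq\alpha I$ for all $i,j\in\bbI_{[0,N-1]}$ with $j=i+m$. The pair $(\{A_i\},\{C_i\})$ is {\it $(m,\alpha)$-uniformly observable} if $\mathcal{O}_{i:j}^\top\mathcal{O}_{i:j}\succeq\alpha I$ for all such $i,j$.
\end{defn}

\citet{shin2021controllability} also impose these inequalities on all longer windows; we do not need that. The next lemma bounds an arbitrary sequence by its output and by its failure to follow the dynamics.

\begin{lem}\label{lem:obs}
Let $(\{A_k\},\{C_k\})$ be any $(m,\alpha)$-uniformly observable pair with $\|A_k\|,\|C_k\|\leq K$. For any vectors $y_0,\dots,y_N$, put
\begin{align*}
e_k:=\|y_{k+1}-A_ky_k\|+\|C_ky_k\|,\quad k\in\bbI_{[0,N-1]}.
\end{align*}
Then $\|y\|\lesssim\|e\|$ if $N>m$, and $\|y\|\lesssim\|y_0\|+\|e\|$ for every $N$.
\end{lem}
\begin{pf}
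If $N\leq m$, iterate $\|y_{k+1}\|\leq K\|y_k\|+e_k$ at most $m$ times. Now let $N>m$. Fix $a\in\bbI_{[0,N-1-m]}$ and put $\eta_a:=e_a+\dots+e_{a+m}$. Define $\bar y$ by $\bar y_a=y_a$ and $\bar y_{k+1}=A_k\bar y_k$. Since $\|y_{k+1}-\bar y_{k+1}\|\leq K\|y_k-\bar y_k\|+e_k$, we have
\begin{align}\label{eqn:window}
\|y_k-\bar y_k\|\lesssim\eta_a,\quad\|\bar y_k\|\lesssim\|y_a\|
\end{align}
on the window $k\in\bbI_{[a,a+m+1]}$. The outputs $C_k\bar y_k$ are the blocks of $\mathcal{O}_{a:a+m}y_a$, so
\begin{align*}
\alpha^{1/2}\|y_a\|\leq\sum_{k=a}^{a+m}\big(e_k+K\|y_k-\bar y_k\|\big)\lesssim\eta_a.
\end{align*}
With \eqref{eqn:window}, this gives $\|y_k\|\lesssim\eta_a$ on the whole window. The windows cover $\bbI_{[0,N]}$, and each $e_k$ occurs in at most $m+1$ of the sums $\eta_a$. Hence $\|y\|^2\lesssim\sum_a\eta_a^2\leq(m+1)^2\|e\|^2$.
\qed\end{pf}

Applying the lemma backward in time gives uLICQ.

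\begin{lem}\label{lem:ulicq}
Suppose that $\|A_i\|,\|B_i\|\leq K$, that $TT^\top\succeq\delta I$ with $\delta>0$, and that $(\{A_i\},\{B_i\})$ is $(N_c,\beta_c)$-uniformly controllable. Then $\beta$-uLICQ holds with $\beta$ depending only on $K,\delta,N_c,\beta_c$.
\end{lem}
\begin{pf}
The pair $(\{A_{N-1-k}^\top\},\{B_{N-1-k}^\top\})$ is $(N_c,\beta_c)$-uniformly observable, because its observability matrices are the $\mathcal{C}_{i:j}^\top$. Given $\lambda$, apply Lemma~\ref{lem:obs} to this pair and
\begin{align*}
y:=[\lambda_{N-1};\,\cdots;\,\lambda_0;\,T^\top\lambda_{-1}].
\end{align*}
The vectors that enter $y_0$ and $e$ are
\begin{align*}
\lambda_{N-1},\quad\lambda_{i-1}-A_i^\top\lambda_i\;(i\geq1),\quad T^\top\lambda_{-1}-A_0^\top\lambda_0,\quad B_i^\top\lambda_i.
\end{align*}
Up to sign, these are exactly the blocks of $J^\top\lambda$. Thus $\min(1,\delta)\|\lambda\|^2\leq\|y\|^2\lesssim\|J^\top\lambda\|^2$.
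\qed\end{pf}

Applying it forward in time gives uSOSC.

\begin{lem}\label{lem:usosc}
Suppose that $\|A_i\|,\|B_i\|,\|Q_i\|\leq K$, that $Q_i\succeq0$ (including $i=N$), $S_i=0$, and $R_i\succeq rI$ with $r>0$, and that $(\{A_i\},\{Q_i\})$ is $(N_o,\gamma_o)$-uniformly observable. If $N>N_o$ or $T$ is nonsingular, then $\gamma$-uSOSC holds with $\gamma$ depending only on $K,r,N_o,\gamma_o$.
\end{lem}
\begin{pf}
Let $Jz=0$, so that $x_{k+1}-A_kx_k=B_ku_k$ and $Tx_0=0$. Either $N>N_o$ or $x_0=0$. In both cases, Lemma~\ref{lem:obs} with $y=x$ and $C_k=Q_k$ gives
\begin{align*}
\|z\|^2\lesssim\sum_{k=0}^{N-1}\big(\|Q_kx_k\|^2+\|u_k\|^2\big)\lesssim z^\top Hz.
\end{align*}
The last step uses $Q_k^2\preceq KQ_k$, $R_k\succeq rI$, $S_k=0$, and $Q_N\succeq0$.
\qed\end{pf}

\begin{lem}\label{lem:ub}
If $T$ and all system matrices, including $Q_N$ and $E_N$, have norm at most $K\geq1$, then $6K$-uBLH holds.
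\end{lem}
\begin{pf}
Order the columns of $[\nabla^2_{ww}\cL\;\;\nabla^2_{wd}\cL]$ by stage; the result is block tridiagonal. A diagonal block has at most eleven nonzero sub-blocks, each of norm at most $K$, so its norm is at most $\sqrt{11}K<4K$. The two other block diagonals contain only $-I$, $-T$, and $-T^\top$, so each has norm at most $K$.
\qed\end{pf}

\begin{assum}\label{ass:sys}
The point $w^\star$ is stationary for $P(d^\star)$ and satisfies the hypotheses of Lemmas~\ref{lem:ulicq}, \ref{lem:usosc}, and~\ref{lem:ub}. In particular, $\|E_N\|\leq K$, and either $N>N_o$ or $T$ is square.
\end{assum}

\begin{cor}\label{cor:sys}
Under Assumption~\ref{ass:sys}, the local solution map $w^\dag$ of Lemma~\ref{lem:fun} exists and satisfies \eqref{eqn:eds} for all stages $i$ and all $d,d'$ in a neighborhood of $d^\star$. The constants $\Upsilon>0$ and $\rho\in(0,1)$ depend only on $K,r,\delta,N_c,\beta_c,N_o,\gamma_o$.
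\end{cor}
\begin{pf}
The three lemmas yield Assumption~\ref{ass:reg}, so Theorem~\ref{thm:eds} applies.
\qed\end{pf}

\subsection{Time-Invariant Setting}

The steady-state corollary of \citet{shin2021controllability} follows too, with a similar proviso on short horizons. Let $f_i=f$, $\ell_0=\ell+\ell_b$, $\ell_i=\ell$ for $0<i<N$, and $\ell_N=\ell_f$. Here $\ell_b$ and $\ell_f$ do not involve the control, and $f,\ell,\ell_b,\ell_f,T$ do not depend on $N$. For fixed data $d^s$, let $w^s=[x^s;u^s;\lambda^s]$ be a stationary point of the steady-state Lagrangian $\ell+\lambda^\top(f-x)$. Define $A,B,Q,S,R$ as above from $f$ and $\ell+\lambda^\top f$ at $(w^s;d^s)$. Let $\lambda_b,\lambda_f$ be the gradients and $Q_b,Q_f$ the Hessians of $\ell_b,\ell_f$ with respect to $x$ at $(x^s;d^s)$.

\begin{assum}\label{ass:ti}
The pair $(A,B)$ is controllable and $(A,Q)$ is observable. Moreover, $Q_f\succeq Q\succeq0$, $Q_b\succeq0$, $S=0$, $R\succ0$, $TT^\top\succ0$, $\lambda_f=\lambda^s$, and $T^\top\lambda^s_{-1}=\lambda_b+\lambda^s$ for some $\lambda^s_{-1}$.
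\end{assum}

\begin{cor}\label{cor:ti}
Under Assumption~\ref{ass:ti}, put
\begin{align*}
d^\star:=[Tx^s;d^s;\cdots;d^s],\quad w^\star:=[\lambda^s_{-1};w^s;\cdots;w^s;x^s].
\end{align*}
There are $\Upsilon>0$ and $\rho\in(0,1)$, independent of $N$, such that \eqref{eqn:eds} holds near $d^\star$ for every $N\geq n_x$. It also holds for every $N<n_x$ at which $H$ is positive definite on $\ker J$, as is always the case when $T$ is square.
\end{cor}
\begin{pf}
The conditions on $\lambda^s_{-1}$ and $\lambda_f$ are the stationarity equations for $x_0$ and $x_N$. The remaining equations are those of the steady state, so $w^\star$ is stationary. Only finitely many system matrices occur, so Lemma~\ref{lem:ub} applies. By the Kalman rank conditions, $(A,B)$ and $(A,Q)$ satisfy Definition~\ref{def:co} with $m=n_x-1$, and Lemma~\ref{lem:ulicq} gives uLICQ.

Replacing $Q_0=Q+Q_b$ and $Q_N=Q_f$ by $Q$ can only decrease $H$. Lemma~\ref{lem:usosc} therefore gives uSOSC if $N\geq n_x$ or $T$ is square. The other admitted horizons are finite in number and are covered by decreasing $\gamma$. Now apply Theorem~\ref{thm:eds}.
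\qed\end{pf}

\section{Analytical Examples}\label{sec:ex}

The first example shows that the decay can be arbitrarily slow when controllability and observability are weak. The other two show that the provisos are needed. In each, $d^\star=0$ and $w^\star=0$.

{\it Weak controllability and observability.} Consider the scalar problem with $T=1$, $f_i=x+bu$, and $\ell_i=(b^2x^2+u^2)/2$, where $0<b\leq1$. Let $\mu\in(0,1)$ solve $1-\mu=b^2\sqrt\mu$, and take $\ell_N=x^2/(2\sqrt\mu)$. Substitution in the optimality conditions confirms the solution
\begin{align*}
x_i=\mu^id_{-1},\quad\lambda_{i-1}=x_i/\sqrt\mu,\quad u_i=-b\lambda_i.
\end{align*}
Assumption~\ref{ass:sys} holds with $K=2$, $r=\delta=1$, $N_c=N_o=0$, $\beta_c=b^2$, and $\gamma_o=b^4$. Any rate valid for all $N$ satisfies $\rho\geq\mu\geq1-b^2$.

{\it The terminal derivative.} The original hypotheses bound $E_i$ only for $i<N$. Consider the scalar problem with $T=1$, $f_i=u$, $\ell_i=(x^2+u^2)/2$, and $\ell_N=x^2/2-\tau d_Nx$. All other hypotheses hold with constants independent of $\tau$. However, $x_N=\tau d_N/2$, so \eqref{eqn:eds} forces $\Upsilon\geq|\tau|/2$.

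{\it Short horizons.} If $N\leq N_o$, no observability window fits in the horizon, and the observability hypothesis is vacuous. Take any such $N$ and any nonsquare $T$ of full row rank. Let $f_i=x+u$, $\ell_i=\|u\|^2/2$, and $\ell_N=d_N^\top x$. All other hypotheses of Corollary~\ref{cor:sys} hold. If $d_N$ is a nonzero element of $\ker T$, shifting every state by a positive multiple of $-d_N$ preserves feasibility and lowers the cost. Thus $P(d)$ has no local solution for some $d$ arbitrarily close to $d^\star$.

The same failure can occur under Assumption~\ref{ass:ti}. Take $N=1$, $n_0=0$, $x=[x^{(1)};x^{(2)};x^{(3)}]$, $\ell_b=0$, and
\begin{align*}
f&=[x^{(2)};x^{(3)};0]+u,\qquad\ell_f=(x^{(1)})^2/2,\\
\ell&=\ell_f+\|u\|^2/2+d^\top x.
\end{align*}
For $d_0=[0;0;\varepsilon]$ with $\varepsilon\neq0$, the cost is affine and nonconstant along the feasible direction $x_0=[0;0;1]$, $u_0=0$, $x_1=[0;1;0]$. Again there is no local solution.

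\section{Conclusions}\label{sec:con}

Under uBLH, uSOSC, and uLICQ, EDS follows from one weighted estimate on the difference of two solutions. Under the boundedness, rank, definiteness, and horizon conditions of Assumption~\ref{ass:sys}, one observability inequality, used in both directions of time, supplies uSOSC and uLICQ. As in the original statements, the results are local and concern equality constraints only. The constants are independent of the horizon, while the neighborhoods may depend on it.

\begin{thebibliography}{99}

\bibitem[Brezzi(1974)]{brezzi1974existence}
Brezzi, F. (1974).
On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers.
{\it RAIRO Anal. Num\'er.}, 8(R2), 129--151.

\bibitem[Combes and Thomas(1973)]{combes1973asymptotic}
Combes, J.M. and Thomas, L. (1973).
Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators.
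{\it Comm. Math. Phys.}, 34, 251--270.

\bibitem[Demko et~al.(1984)]{demko1984decay}
Demko, S., Moss, W.F., and Smith, P.W. (1984).
Decay rates for inverses of band matrices.
{\it Math. Comp.}, 43(168), 491--499.

\bibitem[Gr\"une et~al.(2020)]{grune2020exponential}
Gr\"une, L., Schaller, M., and Schiela, A. (2020).
Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations.
{\it J. Differential Equations}, 268(12), 7311--7341.

\bibitem[Gr\"une et~al.(2021)]{grune2021abstract}
Gr\"une, L., Schaller, M., and Schiela, A. (2021).
Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs.
{\it ESAIM Control Optim. Calc. Var.}, 27, 56.

\bibitem[Huang and Song(2026)]{huang2026horizon}
Huang, P.C. and Song, Z. (2026).
Horizon-uniform sensitivity and decay of terminal reward perturbations in discrete-time Pontryagin systems.
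arXiv:2606.17762.

\bibitem[Na and Anitescu(2020)]{na2020exponential}
Na, S. and Anitescu, M. (2020).
Exponential decay in the sensitivity analysis of nonlinear dynamic programming.
{\it SIAM J. Optim.}, 30(2), 1527--1554.

\bibitem[Na et~al.(2022)]{na2022schwarz}
Na, S., Shin, S., Anitescu, M., and Zavala, V.M. (2022).
On the convergence of overlapping Schwarz decomposition for nonlinear optimal control.
{\it IEEE Trans. Automat. Control}, 67(11). arXiv:2005.06674.

\bibitem[Nocedal and Wright(2006)]{nocedal2006numerical}
Nocedal, J. and Wright, S.J. (2006).
{\it Numerical Optimization}, 2nd edition. Springer.

\bibitem[Pal et~al.(2026)]{pal2026asymmetric}
Pal, M., Chiu, C.-Y., and Gupta, V. (2026).
Asymmetric exponential turnpike behavior in nonlinear optimal control through localized boundary sensitivity.
arXiv:2612.36531.

\bibitem[Porretta and Zuazua(2013)]{porretta2013long}
Porretta, A. and Zuazua, E. (2013).
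Long time versus steady state optimal control.
{\it SIAM J. Control Optim.}, 51(6), 4242--4273.

\bibitem[Shin et~al.(2022)]{shin2022graph}
Shin, S., Anitescu, M., and Zavala, V.M. (2022).
Exponential decay of sensitivity in graph-structured nonlinear programs.
{\it SIAM J. Optim.}, 32(2), 1156--1183.

\bibitem[Shin and Zavala(2021)]{shin2021controllability}
Shin, S. and Zavala, V.M. (2021).
Controllability and observability imply exponential decay of sensitivity in dynamic optimization.
{\it IFAC-PapersOnLine}, 54(6), 179--184. Our comparisons refer to the preprint arXiv:2101.06350.

\end{thebibliography}
\end{document}
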